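# The Regularization Path of Fairness-Aware Dense Subgraph Discovery: Tight Bounds and an Exact Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Kariotakis, Sidiropoulos and Konar introduced two regularized formulations of the fair densest subgraph problem, and proved that each is solvable in polynomial time for a fixed regularization parameter. We solve both for all parameter values at once, and determine how many solutions this requires. On a graph with $n$ vertices, $m$ edges and integer weights of total $W$, the regularization path has $N=O(\min\{n^2,(n^2W)^{1/3}\})$ pieces. This bound is tight up to a constant for $W\ge n^2$, and up to a polylogarithmic factor for unweighted graphs with any number $m\ge n$ of edges. In particular, the worst case for unweighted graphs is $\Theta(n^{4/3})$. For polynomially bounded weights, we compute the whole path exactly and deterministically in time $\min\{Nm,\,n^2\sqrt m\}\cdot n^{o(1)}$. Standard parametric methods give $n^{2+o(1)}m$, even with almost-linear-time maximum flow.

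## 1 Introduction

The densest subgraph of a network may contain few members of a protected group, and imposing balance as a constraint makes the problem NP-hard (Anagnostopoulos et al., 2020; Miyauchi et al., 2023). Kariotakis et al. (2025) instead add a fairness term with weight $\lambda$ to the density. Their main theoretical result is that the two resulting problems, FADSG-I and FADSG-II, can be solved for any one $\lambda$ by a logarithmic number of maximum flows, each costing $O(nm)$.

The trade-off between density and fairness is described by the *regularization path*, the sequence of optimal solutions as $\lambda$ grows. Kariotakis et al. find its end by trial and error, and search along it by a bisection whose termination they leave open. They neither bound its length nor compute it exactly.

Known tools give a baseline. Only $O(n^2)$ fairness levels are possible, and the method of Eisner & Severance (1976) spends $O(1)$ solves on each piece. With the flow algorithm of van den Brand et al. (2023), the path therefore costs $n^{2+o(1)}m$. We know of no better earlier bound.

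**Contributions:** Our main result is Theorem 2. It has three parts.

- We bound the length of the path by $O(\min\{n^2,(n^2W)^{1/3}\})$.
- We construct graphs that attain this bound, with a polylogarithmic loss in the sparse case.
- We compute the exact path faster than the baseline by a factor of at least $\sqrt m$, up to $n^{o(1)}$.

| Graphs | Baseline for the path | This paper |
|---|---|---|
| unweighted, $m=\Theta(n)$ | $n^{3+o(1)}$ | $n^{2+o(1)}$ |
| weighted, $m=\Theta(n)$ | $n^{3+o(1)}$ | $n^{2.5+o(1)}$ |
| weighted, $m=\Theta(n^2)$ | $n^{4+o(1)}$ | $n^{3+o(1)}$ |

In the first and last rows, our time for all $\lambda$ matches, up to $n^{o(1)}$, the bound that Kariotakis et al. give for one $\lambda$. In those rows it is also optimal, up to $n^{o(1)}$, among algorithms that list the vertices of a solution for every piece.

**Preliminaries and Notation:** Let $\mathcal G=(V,E)$ be a simple graph with positive integer edge weights $w$ of total $W$. For $S\subseteq V$, let $e(S)$ be the weight inside $S$ and $w(\partial S)$ the weight leaving $S$. The density is $\rho(S)=2e(S)/|S|$. The protected set is $P$, and $p(S)=|S\cap P|$. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. All running times assume $m\ge n$ and $W\le n^{O(1)}$.

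## 2 Related Work

**Fairness in dense subgraph discovery:** Anagnostopoulos et al. (2020) and Miyauchi et al. (2023) approximate problems with hard representation constraints. Lu et al. (2025) impose such constraints on the densest $k$-subgraph problem. The closest work is Kariotakis et al. (2025), whose formulations we keep unchanged. Their fixed-$\lambda$ algorithm extends that of Goldberg (1984).

**Parametric cuts:** When all vertex costs move in the same direction, minimum cuts are nested. There are then at most $n$ breakpoints, which can be found by divide and conquer with contraction (Gallo et al., 1989). This covers the density parameter of the ordinary densest subgraph problem (Hochbaum et al., 2025). Our paths are not nested, because protected and unprotected costs can move in opposite directions. General parametric cuts can have superpolynomially many solutions (Carstensen, 1983; Allman et al., 2022). Eppstein (2018) treats special classes of closure problems, and Nemesch et al. (2025) survey the area. Enumerating $O(n^2)$ size ratios, as in the baseline, goes back to Charikar's (2000) algorithm for directed densest subgraphs.

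**Tools:** Our upper bound adapts the classical counting of lattice points in convex position (Jarník, 1926; Andrews, 1963), using the small-triangle argument of Rényi & Sulanke (1963). Our algorithm uses the contraction rule of Nagamochi & Ibaraki (1992), iterated as by Benczúr & Karger (1996). To our knowledge, the new ingredients are the lower-bound construction and the Diophantine bound on the size of the contracted graphs.

## 3 Problem Statement

Over nonempty sets $S$, FADSG-I maximizes $\rho(S)+\lambda\,p(S)/|S|$, and FADSG-II maximizes $\rho(S)-\lambda\,|S\triangle P|/|S|$. Put $\sigma=0$ for the first and $\sigma=|P|/2$ for the second, and define the *level* of $S$ as
$$r(S)=\frac{p(S)-\sigma}{|S|}.$$
In the second case $|S\triangle P|/|S|=1-2r(S)$. After rescaling $\lambda$ and dropping a constant, both problems therefore read
$$\Phi(\lambda)=\max_{\emptyset\ne S\subseteq V}\{\rho(S)+\lambda r(S)\},\qquad\lambda\ge0 .$$

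**Definition 1 (Regularization path).** The function $\Phi$ is convex and piecewise linear. A *piece* is a maximal interval of positive length on which $\Phi$ is affine, and $N$ is the number of pieces. A *solution* of a piece is a set that is optimal in its interior. All solutions of a piece have the same density, and the same level, which is the slope of the piece.

**Theorem 2.** *The following hold for both FADSG-I and FADSG-II.*

1. *Every graph has $N=O(\min\{n^2,(n^2W)^{1/3}\})$.*
2. *For all large $n$, there are graphs on at most $n$ vertices of each of these kinds:*
   - *(a) for any $W\ge n^2$, total weight at most $W$ and $N=\Omega(\min\{n^2,(n^2W)^{1/3}\})$;*
   - *(b) unweighted, with $N=\Omega(n^{4/3})$;*
   - *(c) for any $n\le m\le n^2$, unweighted, with at most $m$ edges and $N=\Omega((n^2m)^{1/3}/\log^{10/3}n)$.*
3. *A deterministic algorithm computes every breakpoint, and the level and density of every piece, in time $\min\{Nm,\,n^2\sqrt m\}\cdot n^{o(1)}$. It can then list a solution of any piece in time $O(n\log n)$.*

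## 4 Selecting the Regularization Parameter $\lambda$

Levels lie in $[-n/2,1]$, and distinct levels differ by at least $1/(2n^2)$. A breakpoint has the form $(\rho(S)-\rho(S'))/(r(S')-r(S))$. It is therefore a fraction with denominator at most $4n^2$, and is smaller than $\Lambda=4nW+1$. For a target level $\alpha$, define
$$\lambda(\alpha)=\min\{\lambda\in[0,\Lambda]:\ \Phi'_+(\lambda)\ge\alpha\ \text{ or }\ \lambda=\Lambda\}.$$
The pieces with level in $[\alpha_1,\alpha_2)$ tile $[\lambda(\alpha_1),\lambda(\alpha_2)]$, where the last piece is cut off at $\Lambda$.

The optimal level is a step function of $\lambda$, so a target may be skipped. Bisection can nevertheless be made exact (see Appendix A for the proof).

**Proposition 3.** *The value $\lambda(\alpha)$ can be computed in time $mn^{o(1)}$. If $0<\lambda(\alpha)<\Lambda$, the same time yields solutions $S^-,S^+$ of the two pieces meeting there, and $r(S^-)<\alpha\le r(S^+)$. The mixture of $S^-$ and $S^+$ with expected level $\alpha$ maximizes expected density among all distributions with expected level at least $\alpha$.*

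The path thus gives the exact price of fairness for randomized selection, and a lower bound on it for a single subgraph.

We do not use the formula for the end of the FADSG-I path in Kariotakis et al. (2025, Proposition 6), which can be too small. If $P$ consists of one edge and three isolated vertices, and $V\setminus P$ is a separate triangle, the formula gives $0$, whereas the last breakpoint is $1$.

## 5 Quantifying the Length of the Path

Three pieces determine a triangle in the $(r,\rho)$-plane, and integrality prevents its area from being very small. This gives the following bound (see Appendix B), which contains part 1 of Theorem 2.

**Proposition 4.** *We have $N\le n(n+1)$. For every $s\le n$, only $O((snW)^{1/3})$ pieces have a solution with at most $s$ vertices.*

**An example with real weights:** Join the $i$-th protected vertex to the $j$-th unprotected vertex with weight $(\sqrt i-\sqrt{i-1})(\sqrt j-\sqrt{j-1})$. A set with $i$ protected and $j$ unprotected vertices induces weight at most $\sqrt{ij}$, with equality for initial segments. Hence $\rho\le2\sqrt{r(1-r)}$ in FADSG-I, and every fraction $i/(i+j)\in(1/2,1)$ is the level of a piece.

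**Integer weights:** We imitate this example by rounding a concave homogeneous function. Let $t$ be a large integer, $K\ge1$ and $\beta,\gamma\in[0,1)$. On the grid $\Gamma=\{4t,\dots,5t\}\times\{5t,\dots,6t\}$, consider
$$h(x,y)=(100K+\beta)x+(107K+\gamma)y-Ky^2/x .$$
For $\theta\in[1,3/2]$, the tangent plane along the ray $y=\theta x$ is $\ell_\theta(x,y)=ax+by$, where $a=100K+\beta+K\theta^2$ and $b=107K+\gamma-2K\theta$. On the rectangle spanned by $\Gamma$,
$$\ell_\theta-h=\frac{K(y-\theta x)^2}{x},\qquad 101K\le a\le b-\tfrac34K,\qquad b\le106K,\qquad \frac{2K}{5t}\le h_{xy}\le\frac{3K}{4t}.\tag{1}$$

Call $H:\Gamma\to\mathbb Z$ an *$L$-rounding* if $h-L\le H\le h$ and all its mixed differences
$$w(x,y)=H(x,y)-H(x-1,y)-H(x,y-1)+H(x-1,y-1)$$
are nonnegative. The first lemma finds a rounding that almost touches $h$ in many directions.

**Lemma 5.** *Let $\log^5t\le K\le t^3$ and $\Delta=1/(tK^{1/3})$. There are $\beta,\gamma$, an $L$-rounding $H$, and $\Omega(tK^{1/3})$ points of $\Gamma$, called pins, such that $h-H\le Kt\Delta^2$ at every pin and the ratios $x/(x+y)$ of the pins differ pairwise by at least $\Delta$. One can take $L=K/t$ if $K\ge5t$, and $5\le L=O(\log^2t)$ otherwise.*

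The second lemma turns a rounding into a graph. For an integer $B$, write
$$z(S)=\tfrac1B\big(p(S)-\sigma,\ |S|-p(S)+\sigma\big).$$

**Lemma 6.** *There is a constant $c_0\ge3$ with the following property. Let $H$ be an $L$-rounding with $L\ge\max\{1,K/t\}$. Let $16\le B\le t$ and $\mu\ge1$ be integers with $\mu B\ge c_0L$ and $K\ge\max\{\mu B^2,B\log^2t\}$. For either formulation, there is a graph on $11tB$ vertices, of total weight at most $1166Kt$, such that:*

- *(a) every $z\in\Gamma$ equals $z(S)$ for a set $S$ with $e(S)=H(z)$;*
- *(b) $e(S)\le\ell_\theta(z(S))$ for every set $S$ and every $\theta\in[1,3/2]$.*

*The graph is unweighted if $\mu=1$ and $K\le5t$.*

In this graph, every three consecutive pins force a corner of the path. Appendix C proves both lemmas and deduces part 2 of Theorem 2.

## 6 Algorithmic Approach

We recursively halve the range of levels, and shrink the graph as the range narrows. Call a partition $\Pi$ of $V$ *valid* for an interval $I=[\alpha_1,\alpha_2)$ if every solution of every piece with level in $I$ is a union of parts. A valid partition stays valid for subintervals.

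If $I$ contains the level of a piece, then throughout $[\lambda(\alpha_1),\lambda(\alpha_2)]$ we can evaluate $\Phi$ on the graph obtained by contracting each part. Let $\|\Pi\|\le\min\{n+m,|\Pi|^2\}$ be the number of vertices plus edges of that graph.

Let $q(I)$ be the least positive integer $s$ such that
$$|j-\alpha s|\le8n|I|\quad\text{for some integer $j$ and some }\alpha\in I.$$
If $I$ contains a level, then $q(I)\le2n$. The next lemma shows that the graph shrinks unless $I$ is close to a fraction with a small denominator.

**Lemma 7.** *Suppose that $I$ contains the level of a piece. Given $\lambda(\alpha_1)$, $\lambda(\alpha_2)$ and the contracted graph of a valid partition $\Pi$, one can compute a valid coarsening with at most $2n/q(I)+4$ parts in time $\|\Pi\|n^{o(1)}$.*

**The algorithm:** Start with the partition into singletons and $I=[-R,R)$, where $R$ is a power of two in $(n,2n]$. Here $\lambda(-R)=0$ and $\lambda(R)=\Lambda$. At each interval $I$:

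1. Coarsen the partition by Lemma 7.
2. If $|I|\le1/(2n^2)$, then $[\lambda(\alpha_1),\lambda(\alpha_2)]$ is a single piece. Solve the problem at its midpoint, record the result, and return.
3. Otherwise let $\alpha$ be the midpoint of $I$. Compute $\lambda(\alpha)$ by bisection on the contracted graph, and recurse on each half of $I$ whose $\lambda$-interval has positive length.

At each depth, only $O(n)$ intervals share any one value of $q(I)$. A depth therefore costs about $\sum_s n\min\{m,n^2/s^2\}=O(n^2\sqrt m)$. Appendix D proves Lemma 7 and part 3 of Theorem 2.

**Optimality:** Apply Proposition 4 to the graphs in part 2 of Theorem 2. In case (a) with $W=n^4$, there are $\Omega(n^2)$ pieces whose solutions all have $\Omega(n)$ vertices. In case (c) with $m=n$, there are $n/\operatorname{polylog}n$ pieces whose solutions all have at least $n/\operatorname{polylog}n$ vertices. Listing one solution per piece thus takes time $\Omega(n^3)$ and $n^2/\operatorname{polylog}n$, respectively. Our algorithm does so in time $n^{3+o(1)}$ and $n^{2+o(1)}$.

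## 7 Conclusions

We extended the tractability of FADSG-I and II from one parameter value to the exact regularization path, and determined the worst-case length of that path. A polylogarithmic gap remains for sparse unweighted graphs. Our time lower bounds concern explicit listing only, so the breakpoints alone might be computable faster. We have not evaluated the algorithm experimentally.

## References

- M. Allman, V. Lo, S. T. McCormick. Complexity of source-sink monotone 2-parameter min cut. *Oper. Res. Lett.*, 2022.
- A. Anagnostopoulos, L. Becchetti, A. Fazzone, C. Menghini, C. Schwiegelshohn. Spectral relaxations and fair densest subgraphs. *CIKM*, 2020.
- G. E. Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Trans. AMS*, 1963.
- A. Benczúr, D. Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. *STOC*, 1996.
- J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023.
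- P. Carstensen. Complexity of some parametric integer and network programming problems. *Math. Program.*, 1983.
- M. Charikar. Greedy approximation algorithms for finding dense components in a graph. *APPROX*, 2000.
- M. Eisner, D. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *J. ACM*, 1976.
- D. Eppstein. The parametric closure problem. *ACM Trans. Algorithms*, 2018.
- G. Gallo, M. Grigoriadis, R. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.*, 1989.
- A. V. Goldberg. Finding a maximum density subgraph. Technical report, UC Berkeley, 1984.
- D. Hochbaum, A. Irribarra-Cortés, O. Goldschmidt, R. Asín-Achá. Fast and optimal incremental parametric procedure for the densest subgraph problem: an experimental study. arXiv:2509.14993, 2025.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
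- V. Jarník. Über die Gitterpunkte auf konvexen Kurven. *Math. Z.*, 1926.
- E. Kariotakis, N. D. Sidiropoulos, A. Konar. Fairness-aware dense subgraph discovery. *TMLR*, 2025. arXiv:2412.02604.
- Q. Lu, N. D. Sidiropoulos, A. Konar. The vertex-attribute-constrained densest $k$-subgraph problem. arXiv:2508.06655, 2025.
- J. Matoušek. *Geometric Discrepancy*. Springer, 1999.
- A. Miyauchi, T. Chen, K. Sotiropoulos, C. Tsourakakis. Densest diverse subgraphs: how to plan a successful cocktail party with diversity. *KDD*, 2023.
- H. Nagamochi, T. Ibaraki. Computing edge-connectivity in multigraphs and capacitated graphs. *SIAM J. Discrete Math.*, 1992.
- L. Nemesch, S. Ruzika, C. Thielen, A. Wittmann. A survey of exact and approximation algorithms for linear-parametric optimization problems. arXiv:2501.11544, 2025.
- A. Rényi, R. Sulanke. Über die konvexe Hülle von $n$ zufällig gewählten Punkten. *Z. Wahrsch. Verw. Gebiete*, 1963.

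## A Proof of Proposition 3

We use the following result of van den Brand et al. (2023): a maximum flow on $m'$ edges, with integer capacities at most $U$, can be computed deterministically in time $m'^{1+o(1)}\log U$. All rational numbers below have $O(\log n)$ bits and are scaled to integers.

**One value of $\lambda$.** We have $\Phi(\lambda)>\nu$ exactly when some set $S$ makes
$$\nu|S|-2e(S)-\lambda(p(S)-\sigma)=w(\partial S)+\sum_{v\in S}\big(\nu-\lambda\mathbf 1_P(v)-\deg v\big)+\lambda\sigma$$
negative. Here $\deg$ is the weighted degree. The empty set does not interfere, since it gives $\lambda\sigma\ge0$.

Minimizing this expression is a minimum cut problem. Binary search on $\nu$ therefore finds $\Phi(\lambda)$ and an optimal set with $O(\log n)$ flows, as in Kariotakis et al. (2025). The same procedure works on a contracted graph, after summing the vertex terms within each part.

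**Bisection.** An optimal set $S$ at $\lambda>0$ satisfies $\Phi'_-(\lambda)\le r(S)\le\Phi'_+(\lambda)$. Thus $r(S)\ge\alpha$ implies $\lambda(\alpha)\le\lambda$, and $r(S)<\alpha$ implies $\lambda(\alpha)\ge\lambda$.

After $O(\log n)$ steps, $\lambda(\alpha)$ is confined to an interval shorter than $1/(16n^4)$. It is the only fraction there with denominator at most $4n^2$, and continued fractions recover it. Solving at $\lambda(\alpha)\pm1/(32n^4)$ gives $S^\pm$.

**The mixture.** Put $\lambda=\lambda(\alpha)$. Any distribution with expected level at least $\alpha$ has expected density at most $\Phi(\lambda)-\lambda\alpha$. The mixture attains this value, because $S^-$ and $S^+$ are both optimal at $\lambda$. ∎

## B Proof of Proposition 4

Different pieces have different levels, and a level is determined by $(|S|,p(S))$. Hence $N\le n(n+1)$.

Choose a smallest solution of each piece. The resulting points $(r(S),\rho(S))$ form a strictly concave decreasing chain. Fix a power of two $u\le2n$, and suppose that $k\ge3$ of the chosen sets have size in $(u/2,u]$. Their points lie in a box of width $3n/u$ and height $4W/u$.

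Rescale this box to the unit square. The chain through the $k$ points has length at most $2$ and total turning angle at most $\pi/2$. By Markov's inequality, some interior vertex has adjacent edges of total length at most $12/(k-2)$ and turning angle at most $5/(k-2)$. Undoing the scaling, three of the points span a triangle of area $O(nW/(u^2k^3))$.

For the corresponding sets $S_1,S_2,S_3$, this area equals
$$\frac{\big|\det\big(|S_i|,\ 2p(S_i)-2\sigma,\ e(S_i)\big)_{i=1,2,3}\big|}{2|S_1||S_2||S_3|}\ \ge\ \frac1{2u^3},$$
because the determinant is a nonzero integer. Hence $k=O((unW)^{1/3})$. Summing over powers of two $u\le2s$ completes the proof. ∎

## C Constructing Long Paths

### C.1 Proof of Lemma 5

Put $\eta=Kt\Delta^2=K^{1/3}/t\le1$.

**Step 1: choosing pins.** Suppose we are given a symmetric *conflict* relation on $\Gamma$, independent of $\beta$ and $\gamma$, in which each point has $O(1/\eta)$ conflicts. We find $\Omega(t^2\eta)=\Omega(tK^{1/3})$ pairwise non-conflicting pins at which $h-\lfloor h\rfloor\le\eta$.

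Let $\Gamma'$ consist of the points with coprime coordinates at distance at least $t/3$ from the boundary of $\Gamma$. Then $|\Gamma'|=\Omega(t^2)$. Their ratios $x/(x+y)$ are distinct reduced fractions with denominators at most $11t$. Each ratio is therefore within $\Delta$ of only $O(t^2\Delta)=O(1/\eta)$ others. Declare these pairs to be conflicts too, and let $d=\Theta(1/\eta)$, with $d\ge1/\eta$, bound the number of conflicts of a point.

Choose $\beta,\gamma$ independently and uniformly. Distinct points of $\Gamma'$ are linearly independent, so the values $h(z)\bmod1$ are uniform and pairwise independent. Mark $z$ if $h(z)\bmod1\le1/(2d)$, and make it a pin if no point in conflict with it is marked. Each point becomes a pin with probability at least
$$\frac1{2d}-\frac d{4d^2}=\frac1{4d}.$$
Some choice of $\beta,\gamma$ thus gives enough pins. It remains to find a rounding that equals $\lfloor h\rfloor$ at all of them.

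**Step 2: the case $K\ge5t$.** Take $H=\lfloor h\rfloor$, with no additional conflicts. By (1), its mixed differences are at least $2K/(5t)-2\ge0$.

**Step 3: a first rounding for $K<5t$.** Write
$$h(x,y)=h(x,5t)+\big(h(4t,y)-h(4t,5t)\big)+\tfrac{11}{20}Kt\,X(x)Y(y),$$
where $X(x)=5-20t/x$ and $Y(y)=(y^2-25t^2)/(11t^2)$ increase from $0$ to $1$.

For every $M\ge2$, there are $M$ points in $[0,1)^2$ such that each box $[0,X)\times[0,Y)$ contains $MXY+O(\log M)$ of them (the van der Corput set; see Matoušek, 1999, Chapter 2). Replace the last term above by this count, with $M=\lceil11Kt/20\rceil$. Round the other two terms down, and subtract a suitable integer. We obtain an $L_0$-rounding $H_0$, where $L_0=\Theta(\log t)$ is an integer independent of $\beta,\gamma$.

View each mixed difference $w(x,y)$ of $H_0$ as that many tokens on the cell $(x,y)$.

**Step 4: raising the pins.** Let $J\ge1$ be least with $\frac{2K}{5t}2^J\ge(J+3)L_0$. Then $J=O(\log t)$ and $2^J=O((t/K)\log^2t)$, so $2^J\le t/3$.

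Declare $(x,y)$ and $(x',y')$ to conflict if $|x-x'|<2^{j+2}$ and $|y-y'|<2^{J-j+2}$ for some $0\le j\le J$. Each point has $O((t/K)\log^3t)$ conflicts. This is $O(1/\eta)$ because $K\ge\log^5t$, so Step 1 applies.

For a pin $z=(x,y)$ and a scale $0\le j\le J$, define the box
$$R_{z,j}=\{(x',y')\in\Gamma:\ |x'-x|<2^j,\ |y'-y|<2^{J-j}\}$$
and the two quadrants
$$(x-2^j,x]\times(y,y+2^{J-j}],\qquad(x,x+2^j]\times(y-2^{J-j},y].$$
Since pins do not conflict, quadrants of the same scale are disjoint. Boxes of distinct pins are also disjoint when their scales are equal or consecutive.

By (1), each quadrant holds at least $\frac{2K}{5t}2^J-2L_0\ge(J+1)L_0$ tokens. Each token lies in at most $J+1$ quadrants. By Hall's theorem, we can reserve $L_0$ tokens in every quadrant, with no token reserved twice.

A *swap* for $(z,j)$ takes reserved tokens at $(x_1,y_2)$ and $(x_2,y_1)$, one from each quadrant, and moves them to $(x_1,y_1)$ and $(x_2,y_2)$. It keeps all mixed differences nonnegative. It adds $1$ to the function on $[x_1,x_2)\times[y_1,y_2)$, a rectangle that contains $z$ and lies in $R_{z,j}$.

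Start from $H_0-JL_0$. For each pin $z$, perform $JL_0+\lfloor h(z)\rfloor-H_0(z)\le(J+1)L_0$ swaps, at most $L_0$ per scale. Call the result $H$. No pin lies in a box of another pin, so $H=\lfloor h\rfloor$ at the pins.

Any point lies in at most one box per scale. If it lies in a box of every scale, these boxes all belong to one pin $z$, and the point is in $R_{z,0}\cap R_{z,J}=\{z\}$. A point that is not a pin is therefore raised at most $JL_0$ times, and satisfies $H\le H_0\le h$. Thus $H$ is a $(J+1)L_0$-rounding. ∎

### C.2 Proof of Lemma 6

The hypotheses imply $L\le K$. We use twice the following fact. If numbers $\omega_v$, $v\in X$, lie in an interval of length $\omega$, and $X'\subseteq X$ has size $\tau|X|$, then
$$\sum_{v\in X'}\omega_v\le\tau\sum_{v\in X}\omega_v+\omega\,\tau(1-\tau)|X|.\tag{2}$$

**Vertices.** There is a *core* $C$ of $9tB$ vertices, and two chains of $t$ *blocks*, each block having $B$ vertices. The blocks $A_x$, $4t<x\le5t$, are protected. The blocks $U_y$, $5t<y\le6t$, are unprotected.

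For FADSG-I, exactly $4tB$ core vertices are protected. For FADSG-II all of them are, so $\sigma=5tB$. In both cases $z(C)=z_0:=(4t,5t)$. For $z=(x,y)\in\Gamma$, let $T_z$ be the union of the blocks $A_{x'}$ with $x'\le x$ and $U_{y'}$ with $y'\le y$. Then $z(C\cup T_z)=z$.

**Edges.** There are four kinds, and parallel edges are merged by adding their weights.

- *Rigid edges* have weight $\mu$. They form a clique on each block $Q$, and a perfect matching from $Q$ to the preceding block of its chain, if there is one. Their total weight for $Q$ is $\kappa_Q\le\mu B^2\le K$.
- *Cross edges* have unit weight, and $w(x,y)$ of them join $A_x$ to $U_y$. Each block assigns endpoints cyclically, processing the opposite chain in order. The vertices of one block thus have degrees differing by at most $1$ into any initial segment of the opposite chain.
- *Anchor edges* have unit weight. The block $A_x$ sends $H(x,5t)-H(x-1,5t)-\kappa_{A_x}$ of them to $C$, and $U_y$ sends $H(4t,y)-H(4t,y-1)-\kappa_{U_y}$. By (1), these numbers lie in $[0,107K]$. Distribute them evenly within each block. Process the block vertices one at a time, assigning the other endpoints cyclically in $C$.
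- *Core edges* have total weight $H(z_0)$. Put $d=H(z_0)/|C|\ge100K/B$. Spread the weight as evenly as possible over the pairs in $C$, assigning the remainder to a uniformly random set of pairs.

A cut of the core whose smaller side has $j$ vertices has expected weight at least $dj$. Chernoff bounds hold for sampling without replacement (Hoeffding, 1963), so its weight deviates from the mean by more than $10\%$ with probability at most $2e^{-dj/300}$. Since $d\ge100\log^2t$, a union bound lets us fix an outcome in which no cut does so.

Telescoping gives $e(C\cup T_z)=H(z)$, which proves (a). The total weight is $H(5t,6t)\le1166Kt$.

Suppose $\mu=1$ and $K\le5t$. Then $w(x,y)\le3L\le B$, each block vertex has at most $|C|$ anchor edges, and $H(z_0)\le\binom{|C|}2$. No pair then receives two edges, so the graph is unweighted.

For (b), fix $\theta$ and put $\mathrm{ex}(S)=e(S)-\ell_\theta(z(S))$. In this expression a protected vertex costs $a/B$, an unprotected vertex costs $b/B$, and there is a constant term $-(b-a)\sigma/B\le0$. Let $T$ be any set of block vertices.

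**Step 1: sets avoiding the core.** A block vertex has rigid degree at most $2K/B$ and cross degree at most $3K/B+1$. Their sum is less than its cost. Hence $\mathrm{ex}(T)\le0$.

**Step 2: sets containing part of the core.** Let $C'\subseteq C$ have size $\tau|C|$. Then
$$\mathrm{ex}(C'\cup T)-\mathrm{ex}(T)=\sum_{v\in C'}\omega_v-\tfrac12w(C',C\setminus C'),$$
where $\omega_v=\frac12w(v,C)+w(v,T)-\mathrm{cost}(v)$.

The first term of $\omega_v$ lies in $[0.9d,1.1d]$. The second lies between $0$ and $214Kt/|C|+1\le0.25d$. The costs differ by at most $0.06d$. So the $\omega_v$ lie in an interval of length $0.51d$, while $\frac12w(C',C\setminus C')\ge0.9d\,\tau(1-\tau)|C|$. By (2),
$$\mathrm{ex}(C'\cup T)\le\tau\,\mathrm{ex}(C\cup T)+(1-\tau)\,\mathrm{ex}(T).$$
It remains to show $\mathrm{ex}(C\cup T)\le0$.

**Step 3: a penalty for irregular sets.** Let $s_Q=|T\cap Q|$, and call $Q$ *empty*, *partial* or *full* accordingly. Let $k_1$ count the full blocks that directly follow an empty one, let $k_2$ count the partial blocks, and put $k=k_1+k_2$.

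If $k=0$, then $T=T_z$ for some $z$, and $\mathrm{ex}(C\cup T)=H(z)-\ell_\theta(z)\le0$. Assume $k\ge1$.

Define $F(T)$ like $\mathrm{ex}(C\cup T)$, but with the weight of the rigid edges inside $T$ replaced by $\sum_Q\kappa_Qs_Q/B$. Then $F$ is supermodular and $F(T_z)=H(z)-\ell_\theta(z)$. Counting clique and matching edges gives
$$\mathrm{ex}(C\cup T)\le F(T)-\frac\mu2\sum_Qs_Q(B-s_Q)-\mu Bk_1.\tag{3}$$

**Step 4: ordering the blocks.** Walk on $\Gamma$ from $z_0$ to $(5t,6t)$. Increase $x$ if $y>\theta x$, and increase $y$ otherwise, unless the boundary forces the other move. Each step adds one block to $T_z$, so the walk orders the blocks.

The ray $y=\theta x$ meets the rectangle spanned by $\Gamma$. The walk therefore has three phases, any of which may have length zero. It moves straight towards the ray, then stays in the band $|y-\theta x|\le3/2$, and finally moves straight away from the ray.

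Along the walk, let $g=0$ in the band and $g=h-\ell_\theta$ elsewhere. By concavity of $h$, the function $g$ rises to $0$ and then falls. In the band, (1) gives $h-\ell_\theta\ge-K/t\ge-L$. Hence, at every point of the walk,
$$g(z)-2L\le F(T_z)\le g(z).\tag{4}$$

**Step 5: bounding $F(T)$.** Cut the walk at the two phase boundaries and around each partial block. Also cut it before each block whose status differs from that of its predecessor in its chain. Between two full-to-empty changes in a chain, there is a block counted by $k$. So there are $O(k)$ segments.

Supermodularity gives
$$F(T)\le F(\emptyset)+\sum_{\text{segments }z\to z'}\Big[F\big(T_z\cup(T\cap T_{z'})\big)-F(T_z)\Big].$$

Suppose a segment has no partial block. Its blocks from each chain are then all full or all empty, so $T_z\cup(T\cap T_{z'})=T_{z''}$ for a corner $z''$ of the rectangle spanned by $z$ and $z'$. In the middle phase, the bracket is at most $2L$, by (4) and $F(T_{z''})\le0$. In the other phases the segment is straight, so $z''\in\{z,z'\}$. In either case the bracket is at most $(g(z')-g(z))^++2L$.

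Suppose the segment is a partial block $Q$. The marginal values of its vertices with respect to $T_z$ are additive. They differ by at most $2$, one unit from cross edges and one from anchor edges. By (2) and (4), the bracket is at most
$$(g(z')-g(z))^++2L+2s_Q(B-s_Q)/B.$$

The terms $(g(z')-g(z))^+$ sum to at most $-g(z_0)$, and $F(\emptyset)\le g(z_0)$. Combining this with (3) and $B\ge16$,
$$\mathrm{ex}(C\cup T)\le O(Lk)-\frac\mu4\sum_Qs_Q(B-s_Q)-\mu Bk_1\le O(Lk)-\frac{\mu Bk}8 .$$
The implied constant is absolute, so the right side is negative once $c_0$ is large enough. ∎

### C.3 Proof of Theorem 2, part 2

Apply Lemma 6 to the rounding from Lemma 5. If $z(S)=(x,y)$, then $r(S)=x/(x+y)$ and $B\rho(S)/2=e(S)/(x+y)$.

Let $\hat\psi$ be the upper concave envelope of the points $(r(S),B\rho(S)/2)$, and put $\psi(r)=h(r,1-r)$. On $[2/5,1/2]$ we have $\psi'\le-3K/4$ and $\psi''=-2K/r^3\le-16K$.

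By Lemma 6(b), every point lies on or below each tangent to $\psi$ on this interval. Hence $\hat\psi\le\psi$ there. By Lemma 6(a), at the ratios $r_1<r_2<\cdots$ of the pins,
$$\hat\psi(r_i)\ge\psi(r_i)-K\Delta^2/9 .$$

It follows that $\hat\psi(r_2)<\hat\psi(r_1)$, so $\hat\psi$ is strictly decreasing beyond $r_2$. Also, $\psi(r_{i+1})$ exceeds the chord of $\psi$ over $[r_i,r_{i+2}]$ by at least $8K\Delta^2$. Thus $\hat\psi$ is not affine on $[r_i,r_{i+2}]$.

For every even $i$, the interval $(r_i,r_{i+2})$ therefore contains a vertex of $\hat\psi$. Each such vertex is optimal on an open interval of positive $\lambda$. Hence $N=\Omega(tK^{1/3})$, and it remains to choose parameters.

**(a)** Take $B=16$, $t=\lfloor n/176\rfloor$, $K=\min\{t^3,W/(1166t)\}\ge5t$ and $\mu=\lceil c_0K/t\rceil$.

**(b)** Take $\mu=1$, $B=\max\{16,\lceil5c_0\rceil\}$, $t=\lfloor n/(11B)\rfloor$ and $K=5t$.

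**(c)** Take $t=\lfloor n/(1166\log^5n)\rfloor$ and $K=m/(1166t)\ge\log^5t$. If $K<5t$, use $\mu=1$ and $B=\Theta(\log^2t)$ with $B\ge c_0L$. This gives $N=\Omega((t^2m)^{1/3})$. Otherwise $m=\Omega(t^2)$, and (b) on $\lfloor\sqrt m\rfloor$ vertices gives $N=\Omega(m^{2/3})=\Omega((t^2m)^{1/3})$. ∎

## D Analysis of the Algorithm

Put $c_\lambda(v)=\Phi(\lambda)-\lambda\mathbf 1_P(v)-\deg v$, and define
$$f_\lambda(S)=\Phi(\lambda)|S|-2e(S)-\lambda(p(S)-\sigma)=w(\partial S)+\sum_{v\in S}c_\lambda(v)+\lambda\sigma .$$
This function is submodular and nonnegative, and it vanishes on optimal sets.

### D.1 Proof of Lemma 7

Write $\lambda_i=\lambda(\alpha_i)$, $d=\lambda_2-\lambda_1>0$ and $\varepsilon=n|I|$. The average slope $\bar\alpha=(\Phi(\lambda_2)-\Phi(\lambda_1))/d$ lies in $I$. We work in the contracted graph, summing $c_\lambda$ over each part. By validity, $f_{\lambda_1}$ and $f_{\lambda_2}$ still have minimum $0$.

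**Two flows.** For $i=1,2$, give each node $v$ an arc from a source $\mathsf s$ with capacity $c_{\lambda_i}(v)^-$, and an arc to a sink $\mathsf t$ with capacity $c_{\lambda_i}(v)^+$. Compute a maximum flow. Let $\varphi_i(v,u)=-\varphi_i(u,v)$ be its value on the graph edges, and put
$$\xi_i(v)=c_{\lambda_i}(v)+\sum_u\varphi_i(v,u).$$
The source and sink arcs of $v$ have residual capacities $\xi_i(v)^-$ and $\xi_i(v)^+$. The residual capacity of a cut is its excess over the minimum cut, so
$$f_{\lambda_i}(S)=\sum_{v\in S,\,u\notin S}\big(w_{vu}-\varphi_i(v,u)\big)+\sum_{v\in S}\xi_i(v)^++\sum_{v\notin S}\xi_i(v)^-.\tag{5}$$

**An auxiliary graph.** Let $\mathcal A$ be the undirected graph with the following weights:

- $|\varphi_1(v,u)-\varphi_2(v,u)|/d$ on $vu$;
- $(\xi_1(v)^-+\xi_2(v)^-)/d$ on $\mathsf sv$;
- $(\xi_1(v)^++\xi_2(v)^+)/d$ on $v\mathsf t$.

It has two properties.

First, *solutions are small cuts of $\mathcal A$.* Let $S$ be a solution of a piece with level in $I$, optimal at $\lambda\in(\lambda_1,\lambda_2)$. Both $r(S)$ and all slopes of $\Phi$ on this interval lie in $I$, so $f_{\lambda_i}(S)\le|S|\,|\lambda-\lambda_i|\,|I|$. Since $|\varphi_1-\varphi_2|\le(w-\varphi_1)+(w-\varphi_2)$, equation (5) gives
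$$\mathrm{cut}_{\mathcal A}(S\cup\{\mathsf s\})\le\frac{f_{\lambda_1}(S)+f_{\lambda_2}(S)}d\le\varepsilon.\tag{6}$$

Second, *small cuts of $\mathcal A$ have nearly the proportion $\bar\alpha$.* For any union $X$ of parts, summing the definition of $\xi_i$ gives
$$d\big(\bar\alpha|X|-p(X)\big)=\sum_{v\in X}(\xi_2-\xi_1)(v)-\sum_{v\in X,\,u\notin X}(\varphi_2-\varphi_1)(v,u).$$
Therefore
$$\big|p(X)-\bar\alpha|X|\big|\le\mathrm{cut}_{\mathcal A}(X).\tag{7}$$

**Contraction.** We use the following result of Nagamochi & Ibaraki (1992). In near-linear time, one can order the vertices $v_1,\dots,v_k$ of a weighted graph so that, for every edge $v_iv_j$ with $i<j$, the weight between $v_j$ and $\{v_1,\dots,v_i\}$ is at most the minimum $v_i$–$v_j$ cut.

Contract the edges of $\mathcal A$ for which this weight exceeds $\varepsilon$. Every cut of weight at most $\varepsilon$ survives. Each $v_j$ keeps weight at most $\varepsilon$ towards earlier vertices, so the remaining total weight is at most $\varepsilon k$.

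Repeat until a round fails to halve the number of vertices. This takes $O(\log n)$ rounds. The final graph has some number $k'$ of vertices and total weight at most $2\varepsilon k'$. By (6), its vertices, with $\mathsf s$ and $\mathsf t$ removed, define a valid partition.

At least $k'/2$ of the final vertices have weighted degree at most $8\varepsilon$. At most two of these contain $\mathsf s$ or $\mathsf t$. By (7) and the definition of $q(I)$, each of the others contains at least $q(I)$ original vertices. Hence $k'/2-2\le n/q(I)$. ∎

### D.2 Proof of Theorem 2, part 3

Correctness follows from validity, the tiling property in Section 4, and Appendix A. The recursion has depth $O(\log n)$. We store the contractions, so a recorded solution can be expanded in time $O(n\log n)$.

Let $\Pi_I$ be the partition after step 1 at $I$. Charge the cost of step 1 to the parent interval. The total time is then
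$$\Big(m+\sum_I\|\Pi_I\|\Big)n^{o(1)}.$$
Every visited interval contains the level of a piece. Each depth therefore has at most $N$ intervals, which proves the bound $Nmn^{o(1)}$.

For the other bound, fix a depth below the root, with intervals of length $1/J$. Each of them lies in $(-\infty,0)$ or in $[0,\infty)$.

**Negative levels.** Let $\lambda<\lambda'$ be interior points of different pieces of negative level, with solutions $S$ and $S'$. Then $\Phi(\lambda')<\Phi(\lambda)$, so $c_{\lambda'}(v)<c_\lambda(v)$ for every $v$. If $S\not\subseteq S'$, submodularity gives
$$0\le f_{\lambda'}(S\cup S')-f_{\lambda'}(S')\le f_{\lambda'}(S)-f_{\lambda'}(S\cap S')<f_\lambda(S)-f_\lambda(S\cap S')\le0,$$
a contradiction. These solutions are thus strictly nested, and at most $n$ pieces have negative level. Their intervals contribute $O(nm)$.

**Nonnegative levels.** If $J\le n$, at most $n+1$ intervals meet $[0,1]$, and they also contribute $O(nm)$.

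Suppose $J>n$. An interval with $q(I)=s$ comes within $8n/(Js)$ of a fraction $j/s$ with $-8\le j\le2s+8$. For each $j$ there are $O(n/s+1)$ such intervals. Since $s\le2n$, only $O(n)$ intervals have $q(I)=s$. By Lemma 7, their total contribution over all $s$ is
$$\sum_{s=1}^{2n}O(n)\cdot\min\Big\{m,\frac{n^2}{s^2}\Big\}=O(n^2\sqrt m),$$
as is seen by splitting the sum at $s=n/\sqrt m$.

Finally, $nm\le n^2\sqrt m$. Summing over the $O(\log n)$ depths gives time $n^{2+o(1)}\sqrt m$. ∎
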